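# On the Optimality of Couplings: Dependent Perturbations in Stochastic Multi-armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation algorithms for stochastic bandits usually draw their noise independently across arms. We determine their worst-case regret when the noise vector has an arbitrary joint law. Under tail conditions on the marginals alone, the regret at large horizons $T$ is $\Theta(\Gamma\sqrt T)$, where $\Gamma$ is a weighted version of the expected block maximum. The constants depend neither on the number of arms nor on the dependence between coordinates. It follows that, up to constants, independence is the worst coupling of a given marginal and a common draw is the best. For Gaussian Thompson sampling with an arbitrary noise correlation matrix, we find the order of the worst-case regret at every horizon. It is governed by the shortest simultaneous upper confidence band for the noise.

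## 1 Introduction

Adding noise to estimated rewards and playing the leader is one of the oldest ideas in online learning [10, 14]. In the stochastic $K$-armed bandit, Gaussian Thompson sampling is an algorithm of this kind. Agrawal and Goyal [4] proved that its worst-case regret has order $\sqrt{KT\log K}$, whereas the minimax rate is $\sqrt{KT}$ [5]. Kim and Tewari [15] extended the analysis to sub-Weibull perturbations and showed how the power of $\log K$ follows the tail of the noise. Cesa-Bianchi et al. [7] analyzed Gumbel perturbations. Later variants reached $\sqrt{KT}$ by changing each arm's sampling distribution, either clipping it [11] or suppressing the noise in most rounds [12].

All of these works draw the noise independently across arms. A draw common to all arms was used for assortment selection [2] and in RandUCB [19], for which $O(\sqrt{KT\log(KT)})$ regret was proved. Correlated samples also arise from correlated priors, where the dependence models the rewards and the guarantee is Bayesian [13].

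A perturbation is a random vector, and choosing its marginals does not determine it. This paper asks how the regret depends on the rest of the choice: *given the joint law of the perturbation, what is the worst-case regret?* We are not aware of earlier work on this question for general joint laws.

First, we answer it with a single functional $\Gamma$ of the joint law. The upper bound $O(\Gamma\sqrt T)$ places conditions only on the marginals. The matching lower bound holds at large horizons, with an absolute constant, whenever $\Gamma$ is finite. We use the formula to find the best and worst couplings and to decide which marginals admit a minimax optimal coupling.

Second, we treat Gaussian Thompson sampling with its usual marginals and any correlation matrix. This case lies just outside the tail condition of the general theorem. We obtain matching bounds at all horizons, and show that every correlation matrix attains the Lai–Robbins constant.

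## 2 Problem Setup

There are $K\ge2$ arms. Arm $i$ has an i.i.d. sequence of rewards with mean $\mu_i$, and the sequences are independent. Each reward $X$ is 1-sub-Gaussian, meaning $\mathrm E e^{\lambda(X-\mathrm EX)}\le e^{\lambda^2/2}$ for all $\lambda$. Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$, and $T_i(t)$ its number of pulls after round $t$. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret is $\mathrm R(T)=\sum_i\Delta_i\mathrm E[T_i(T)]$.

Let $\mathbf Z=(Z_1,\dots,Z_K)$ be a random vector, and let $\mathbf Z_t$ be i.i.d. copies of it, independent of the rewards.

> **Algorithm 1: FTPL($\mathbf Z$).** Pull each arm once. In each round $t>K$, pull
> $$A_t=\arg\max_{i\in[K]}\ \hat\mu_{i,T_i(t-1)}+\frac{Z_{t,i}}{\sqrt{T_i(t-1)}},$$
> breaking ties by the smallest index.

With i.i.d. coordinates this is Algorithm 1-(ii) of [15], apart from the initialization. For $T\ge K$, let $\mathrm R^*(T)$ be the supremum of $\mathrm R(T)$ over all instances with means in $[0,1]$. A family of perturbation vectors, one for each $K$, is *minimax optimal* if $\mathrm R^*(T)=O(\sqrt{KT})$ uniformly over $T\ge K\ge2$.

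We write $M_K=\max_iZ_i$ for the block maximum, $x^\pm=\max(\pm x,0)$, and $\bar\Phi$ for the standard normal upper tail. Inequalities between vectors are coordinatewise.

**Lemma 1** (Maximal inequality, Theorem 9.2 of [17]). *If $S_n$ is a sum of $n$ independent centered 1-sub-Gaussian variables, then $\mathrm P(\max_{n\le N}S_n\ge x)\le e^{-x^2/(2N)}$ for $x>0$.*

## 3 General Perturbation Vectors

In this section we introduce the functional $\Gamma$, show that it determines the worst-case regret, and then optimize it over couplings.

### 3.1 The Weighted Block Maximum

For independent Gaussian and double-exponential perturbations, the rates in [4, 15] equal $\sqrt{KT}\,\mathrm E[M_K]$ up to constants. Section 4 shows that this expression is wrong for general joint laws. An arm pulled in a fraction $p$ of the rounds has its noise divided by about $\sqrt{pT}$, and the correct functional must account for this.

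**Definition 1** (Weighted block maximum). A *selector* observes $\mathbf Z$ and returns, possibly at random, a value $A\in\{0,1,\dots,K\}$. The value $0$ means that no arm is selected. Writing $p_i=\mathrm P(A=i)$ and $0/0=0$, define
$$\Gamma(\mathbf Z)=\sup_A\ \sum_{i=1}^K\frac{\mathrm E[Z_i^+;\,A=i]}{\sqrt{p_i}}.$$

Maximizing $\mathrm E[Z_A]$ over selectors with a prescribed law is an idea of Fernique [8]. Here the law is free and also determines the weights.

**Lemma 2** (Proof in Appendix A.1).

1. *$\Gamma\ge\mathrm E[M_K^+]$ and $\Gamma\ge\sqrt K\min_i\mathrm E[Z_i^+]$. If $\mathbf Z$ is exchangeable, then $\Gamma\ge\sqrt K\,\mathrm E[M_K^+]$.*
2. *For every $h\in(0,\infty)^K$, $\ \Gamma\le\|h\|_2\big(\mathrm E\max_i(Z_i^+/h_i)^2\big)^{1/2}$.*
3. *$\Gamma$ is finite if $\mathrm P(Z_i\ge z)=O(z^{-2})$ for every $i$.*

### 3.2 Regret Bounds

Kim and Tewari [15] observed that bounded perturbations can suffer linear regret, so some anti-concentration is needed. We require it only of the marginals.

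**Definition 2** (Admissible perturbation). For $a,b,\rho>0$, the vector $\mathbf Z$ is *$(a,b,\rho)$-admissible* if, for every $i$,
$$\mathrm P(Z_i\ge y)\ge ae^{-\rho y^2}\quad\text{for all }y\ge1,\qquad\text{and}\qquad\mathrm E[Z_i^-]\le b.$$

**Theorem 3** (Regret upper bound, Proof in Appendix A.2). *Let $\mathbf Z$ be $(a,b,\rho)$-admissible with $\rho<1/2$. There is a constant $C$, depending only on $a,b,\rho$, such that for every instance and every $T\ge K$,*
$$\mathrm R(T)\le C\,\Gamma(\mathbf Z)\sqrt T+\sum_i\Delta_i,\qquad\text{and}\qquad \mathrm R^*(T)\le C\,\Gamma(\mathbf Z)\sqrt T.$$

The theorem covers every coupling of double-exponential, Gumbel, Fréchet or Pareto marginals, and of $\mathcal N(0,\sigma^2)$ marginals with $\sigma>1$. The marginals need not be equal.

**Failure of Lighter Tails.** With dependent noise, a poor arm can take exactly those rare rounds in which an underestimated optimal arm would have been pulled. For this reason the threshold $1/2$ cannot be raised.

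**Proposition 4** (Proof in Appendix A.3). *For $K=3$ and any $\rho>1/2$, the ratio $\mathrm R^*(T)/(\Gamma(\mathbf Z)\sqrt T)$ is unbounded over horizons $T$ and $(1,1,\rho)$-admissible vectors $\mathbf Z$.*

The lower bound needs no admissibility. Like those of [4, 15], it uses deterministic rewards. The gaps now differ from arm to arm and are read off from a nearly optimal selector.

**Theorem 5** (Regret lower bound, Proof in Appendix A.4). *For every $\mathbf Z$ with $0<\Gamma(\mathbf Z)<\infty$ there is $T_0(\mathbf Z)$ such that*
$$\mathrm R^*(T)\ge\frac{\Gamma(\mathbf Z)\sqrt T}{504}\qquad\text{for all }T\ge T_0(\mathbf Z).$$

### 3.3 The Best and the Worst Coupling

Fix the law of a real random variable $Z$. A *coupling* is a vector whose $K$ coordinates all have this law. Let $\Gamma_{\rm sh}$ be the value of $\Gamma$ for the shared draw $(Z,\dots,Z)$, and $\Gamma_{\rm ind}$ its value for independent draws.

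**Theorem 6** (Extremal couplings, Proof in Appendix A.5). *Suppose $0<\mathrm E[Z^+]<\infty$. Every coupling satisfies*
$$\Gamma_{\rm sh}\le\Gamma(\mathbf Z)\le2\,\Gamma_{\rm ind}.$$
*Moreover, $\Gamma_{\rm sh}^2/K\le\mathrm E[(Z^+)^2]$, and $\Gamma_{\rm sh}^2/K\to\mathrm E[(Z^+)^2]\in(0,\infty]$ as $K\to\infty$.*

Thus the customary independent coupling is, up to a constant, the worst one available. Theorems 3, 5 and 6 together give the following criterion.

**Corollary 7** (Minimax optimality). *Suppose that $Z$ satisfies the conditions of Definition 2 with $\rho<1/2$, and that $\mathrm P(Z\ge z)=O(z^{-2})$. A family of couplings is minimax optimal if and only if $\Gamma=O(\sqrt K)$. Such a family exists if and only if $\mathrm E[(Z^+)^2]<\infty$.*

For example, the Fréchet law with shape 2 is minimax optimal when combined with importance-weighted estimates [9]. In Algorithm 1, no coupling of it is minimax optimal, while every larger shape admits one that is.

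## 4 Gaussian Perturbation Vectors

Now let $\mathbf Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is any correlation matrix, possibly singular. Each arm's index then has exactly the law used by Gaussian Thompson sampling. Theorem 3 does not apply, because the marginals are not admissible with any $\rho<1/2$. Gaussian concentration makes up for this and also gives a simpler formula.

**Definition 3** (Shortest confidence band).
$$\gamma(\Sigma)=\min\big\{\|h\|_2:\ h\in\mathbb R^K,\ \mathrm P(\mathbf Z\le h)\ge3/4\big\}.$$

**Theorem 8** (Correlated Thompson sampling, Proof in Appendix A.6). *There are absolute constants $c,C>0$ such that the following hold for every correlation matrix $\Sigma$.*

1. $\gamma(\Sigma)/2\le\Gamma(\mathbf Z)\le3\gamma(\Sigma)$.
2. *For every $T\ge K$,*
$$c\min\{T,\gamma(\Sigma)\sqrt T\}\le\mathrm R^*(T)\le C\min\{T,\gamma(\Sigma)\sqrt T\}.$$
3. *On every instance, $\limsup_{T\to\infty}\mathrm R(T)/\log T\le\sum_{i:\Delta_i>0}2/\Delta_i$.*

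The constant in part 3 is optimal for unit-variance Gaussian rewards [16]. So the correlation matrix changes the worst case at no cost in the leading asymptotic term. Taking $\Sigma=I$ in part 2 recovers the rate of [4].

**Corollary 9** (Proof in Appendix A.7). *The orders in Table 1 hold uniformly in $K$, $r$ and the group sizes.*

**Table 1.** Order of $\Gamma$, and hence of $\mathrm R^*(T)/\sqrt T$ for large $T$.

| Marginal | Coupling | Order |
|---|---|---|
| $\mathcal N(0,1)$ | all correlations equal to $r\in[0,1]$ | $\sqrt{K\,(1+(1-r)\log K)}$ |
| $\mathcal N(0,1)$ | one independent draw per group, with group sizes $k_1,k_2,\dots$ | $\sqrt{\sum_gk_g\log(eK/k_g)}$ |
| Gumbel | independent | $\sqrt K\log K$ |
| Fréchet, fixed shape $\alpha>2$ | independent | $K^{1/2+1/\alpha}$ |
| any of the above | shared | $\sqrt K$ |

The first row shows that no fixed correlation $r<1$ removes the factor $\sqrt{\log K}$. Minimax optimality requires $1-r=O(1/\log K)$.

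In the second row, the ratio to the minimax rate has order $\sqrt{1+H}$, where $H$ is the Shannon entropy of the group proportions. For instance, $K/\log K$ arms may keep private noise while the others share one draw. The algorithm is then minimax optimal, although $\mathrm E[M_K]$ still has order $\sqrt{\log K}$.

## 5 Conclusion

Under conditions on the marginals alone, the weighted block maximum determines the worst-case regret of perturbing the empirical means. It identifies the extremal couplings, and for Gaussian noise it reduces to the length of a confidence band. Two points remain open. For general laws, our lower bound starts at a horizon that depends on the law, and we have no formula for shorter horizons. We also do not settle the boundary case $\rho=1/2$ for general joint laws.

## References

[1] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

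[2] S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. Thompson sampling for the MNL-bandit. *COLT*, 2017.

[3] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[4] S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 2017.

[5] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[6] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

[7] N. Cesa-Bianchi, C. Gentile, G. Lugosi and G. Neu. Boltzmann exploration done right. *NeurIPS*, 2017.

[8] X. Fernique. Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*, Springer, 1976.

[9] J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*, 2023.

[10] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 1957.

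[11] T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.

[12] T. Jin, X. Yang, X. Xiao and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.

[13] V. Kakaria, A. Kataria and A. Kotawala. Structure, not belief: Correlated Thompson sampling from LLM-derived covariance in combinatorial semi-bandits. arXiv:2610.07470, 2026.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[15] B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019.

[16] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[17] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 1970.

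[19] S. Vaswani, A. Mehrabian, A. Durand and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.

## A Proofs

For a round $t>K$, let $m_t=T_{A_t}(t-1)$ and let $\theta_t$ be the winning index. A given pair $(A_t,m_t)$ occurs at most once.

Let $L_t$ be the largest empirical mean before round $t$, let $g_t$ be the first arm attaining it, and let $k_t=T_{g_t}(t-1)$. Then
$$L_t+\frac{Z_{t,g_t}}{\sqrt{k_t}}\ \le\ \theta_t\ \le\ L_t+\frac{Z_{t,A_t}}{\sqrt{m_t}}.\tag{1}$$

For a Borel set $B\subseteq\mathbb R^K$, write $\mathrm P(B)=\mathrm P(\mathbf Z\in B)$ and $\Gamma_B=\Gamma(\mathbf Z\,\mathbf 1\{\mathbf Z\in B\})$. Note that $\Gamma_B\le\Gamma$.

### A.1 Proof of Lemma 2

Let $A$ be a maximizer of $Z_i$, with ties broken uniformly. Since $p_i\le1$, this selector gives $\Gamma\ge\mathrm E[M_K^+]$. Under exchangeability $p_i=1/K$, so it gives $\Gamma\ge\sqrt K\,\mathrm E[M_K^+]$. A uniform arm independent of $\mathbf Z$ gives the remaining bound in part 1.

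For part 2, let $V=\max_iZ_i^+/h_i$. Two applications of Cauchy–Schwarz give
$$\sum_i\frac{\mathrm E[Z_i^+;A=i]}{\sqrt{p_i}}\le\sum_ih_i\sqrt{\mathrm E[V^2;A=i]}\le\|h\|_2\sqrt{\mathrm E[V^2]}.$$

For part 3, if $\mathrm P(Z_i\ge z)\le Dz^{-2}$ for all $z>0$, then $\mathrm E[Z_i^+;A=i]\le\int_0^\infty\min(p_i,Dz^{-2})\,dz=2\sqrt{Dp_i}$. ∎

### A.2 Proof of Theorem 3

Assume that arm 1 is optimal and that $\Gamma<\infty$. Write $\mathrm E_X$ for expectation conditional on all the reward sequences. A set $\mathcal S\subseteq\{K+1,\dots,T\}$ is *predictable* if the event $\{t\in\mathcal S\}$ is determined by the reward sequences and the perturbations drawn before round $t$.

**Lemma 10** (Counting large bonuses). *Fix the reward sequences, a predictable set $\mathcal S$, a Borel set $B$ and numbers $\delta_i\ge0$. Call $t\in\mathcal S$ marked if $\mathbf Z_t\in B$ and $Z_{t,A_t}\ge\delta_{A_t}\sqrt{m_t}$. Let $N_i$ be the number of marked rounds in which arm $i$ is pulled, and let $W=\mathrm E_X|\mathcal S|$. Then*
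$$\sum_i\delta_i\,\mathrm E_XN_i\le\tfrac32\,\Gamma_B\sqrt W.\tag{2}$$
*If all $\delta_i$ equal $\delta>0$, and each round of $\mathcal S$ is marked with conditional probability at least $r>0$, then*
$$W\le\Big(\frac{3\,\Gamma_B}{2r\delta}\Big)^2.\tag{3}$$

*Proof.* Assume $W>0$. Put $A'_t=A_t$ in marked rounds and $A'_t=0$ otherwise. Consider the probability measure
$$\nu(\cdot)=\frac1W\,\mathrm E_X\sum_{t\in\mathcal S}\mathbf 1\{(\mathbf Z_t,A'_t)\in\cdot\}.$$
By predictability, its first marginal is the law of $\mathbf Z$. It therefore defines a selector $A$, which returns $0$ outside $B$ and has $p_i=\mathrm E_XN_i/W$.

The marked pulls of arm $i$ have distinct values of $m_t$. Hence the sum of $Z_{t,i}$ over these rounds is at least $\delta_i\sum_{m=1}^{N_i}\sqrt m\ge\frac23\delta_iN_i^{3/2}$. By Jensen's inequality,
$$\mathrm E_\nu[Z_i^+;A=i]\ge\frac{2\delta_i(\mathrm E_XN_i)^{3/2}}{3W}.$$
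Dividing by $\sqrt{p_i}$ and summing proves (2). For (3), use $\sum_i\mathrm E_XN_i\ge rW$. ∎

For $\epsilon>0$, partition the positive integers into
$$I_0=\{n:n\epsilon^2>1\},\qquad I_j=\{n:4^{-j}<n\epsilon^2\le4^{1-j}\}\quad(j\ge1).$$
Let $\zeta_j=\sup_{n\in I_j}\sqrt n\,(\mu_1-\epsilon-\hat\mu_{1,n})^+$, with $\zeta_j=0$ if $I_j$ is empty.

**Lemma 11** (Peeling). *For all $\epsilon>0$, $j\ge0$ and $z\ge1$, $\ \mathrm P(\zeta_j>z)\le6z^2e^{-z^2/2}$.*

*Proof.* Let $S_n=n(\mu_1-\hat\mu_{1,n})$. By Lemma 1, the probability that $S_n>z\sqrt n+\epsilon n$ for some $n\in(u,(1+z^{-2})u]$ is at most
$$\exp\Big(-\frac{(z+\epsilon\sqrt u)^2}{2(1+z^{-2})}\Big)\le e^{1/2}\,e^{-z^2/2}\,e^{-\epsilon^2u/4}.$$
Since $(1+z^{-2})^{z^2}\ge2$, any interval $(v,4v]$ is covered by at most $3z^2$ such intervals with $u\ge v$. This settles $j\ge1$. For $j=0$, sum over $v=4^k/\epsilon^2$ and use $3e^{1/2}\sum_{k\ge0}e^{-4^k/4}<6$. ∎

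The next lemma serves both Theorem 3 and Theorem 8. Its three-way split of the rounds follows [4, 15]. The idea of charging pessimistic rounds to the arms that an optimistic draw would select comes from [1].

**Lemma 12.** *Suppose that $\mathrm P(Z_i\ge1)\ge a_0>0$ and $\mathrm E[Z_i^-]\le b$ for all $i$. Suppose also that $0<\rho<1/2$, and that for each $y\ge1$ there is a set $B_y\subseteq\{z:z_1\ge y\}$ of positive probability with*
$$\Gamma_{B_y}/\mathrm P(B_y)\le Ge^{\rho y^2}.$$
*Then $\mathrm R(T)\le\sum_i\Delta_i+C(\Gamma+G)\sqrt T$, where $C$ depends only on $a_0,b,\rho$.*

*Proof.* The first $K$ rounds cost $\sum_i\Delta_i$. For any $\eta\in(0,1/2)$, a later pull of a suboptimal arm $i$ satisfies at least one of
$$\text{(a) }\hat\mu_{i,m_t}>\mu_i+\eta\Delta_i,\qquad\text{(b) }Z_{t,i}\ge(1-2\eta)\Delta_i\sqrt{m_t},\qquad\text{(c) }\theta_t<\mu_1-\eta\Delta_i.$$
In this proof we take $\eta=1/3$.

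*Part (a).* By Lemma 1, the expected number of such pulls of arm $i$ is at most
$$\sum_{m\ge1}e^{-m\eta^2\Delta_i^2/2}\le\frac2{\eta^2\Delta_i^2}.\tag{4}$$
Arms with $\Delta_i\le\sqrt{K/T}$ cost at most $\sqrt{KT}$ in total. Hence part (a) costs at most $19\sqrt{KT}$, and Lemma 2 gives $\sqrt K\le\Gamma/a_0$.

*Part (b).* Apply (2) to all rounds, with $B=\mathbb R^K$ and $\delta_i=\Delta_i/3$. The cost is at most $\frac92\Gamma\sqrt T$.

*Part (c).* Such a round costs at most $3(L_t-\theta_t)^++3(\mu_1-L_t)^+$. We bound the two sums separately.

By (1), $\mathrm E(L_t-\theta_t)^+\le b\,\mathrm E[k_t^{-1/2}]$. If $k_t^{-1/2}\ge\epsilon$ and $Z_{t,g_t}\ge1$, then (1) also gives $Z_{t,A_t}\ge\epsilon\sqrt{m_t}$. So (3), with $B=\mathbb R^K$ and $r=a_0$, yields
$$\mathrm E\,\#\{t:k_t^{-1/2}\ge\epsilon\}\le\Big(\frac{3\Gamma}{2a_0\epsilon}\Big)^2.\tag{5}$$
This count is also at most $T$. Integrating the smaller of the two bounds over $\epsilon>0$ gives
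$$\sum_t\mathrm E(L_t-\theta_t)^+\le3b\,\Gamma\sqrt T/a_0.$$

For the second sum, fix $\epsilon>0$ and the reward sequences. Define
$$\mathcal S_j=\{t:L_t<\mu_1-2\epsilon,\ T_1(t-1)\in I_j\},\qquad W_j=\mathrm E_X|\mathcal S_j|,\qquad y_j=\zeta_j+1.$$
Suppose that $t\in\mathcal S_j$ and $\mathbf Z_t\in B_{y_j}$, and put $n=T_1(t-1)$. Then
$$\theta_t\ge\hat\mu_{1,n}+y_j/\sqrt n\ge\mu_1-\epsilon+1/\sqrt n.$$
By (1), $Z_{t,A_t}/\sqrt{m_t}\ge\epsilon+1/\sqrt n\ge2^{j-1}\epsilon$. Applying (3) with $B=B_{y_j}$ and $r=\mathrm P(B_{y_j})$, we get
$$W_j\le9\,G^2\epsilon^{-2}\,4^{-j}\,e^{2\rho(\zeta_j+1)^2}.$$

The right side may have infinite mean, so we use a fractional moment. Since $\rho<1/2$, there is $\beta\in(1/2,1)$ with $2\rho\beta<1/2$. By Lemma 11, $\mathrm Ee^{2\rho\beta(\zeta_j+1)^2}$ is bounded uniformly in $j$ and $\epsilon$. Using $W_j\le T^{1-\beta}W_j^\beta$ and summing over $j$,
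$$\mathrm E\,\#\{t:L_t<\mu_1-2\epsilon\}\le\min\big\{T,\ CT^{1-\beta}(G/\epsilon)^{2\beta}\big\}.$$
Integrate over $\epsilon$, splitting at $G/\sqrt T$. Since $2\beta>1$, this gives $\sum_t\mathrm E(\mu_1-L_t)^+\le C'G\sqrt T$. ∎

To prove Theorem 3, apply Lemma 12 with $a_0=a/2$, $B_y=\{z:z_1\ge y\}$ and $G=\Gamma/a$. For means in $[0,1]$ and $T\ge K$, we also have $\sum_i\Delta_i\le\sqrt{KT}\le\Gamma\sqrt T/a_0$. ∎

### A.3 Proof of Proposition 4

Let $Y\ge0$ satisfy $\mathrm P(Y\ge z)=e^{-\rho z^2}$. For large $y$, put $\Lambda=e^{\rho y^2/2}$ and
$$Z_1=Z_2=Y,\qquad Z_3=Y\,\mathbf 1\{Y<y\}+\Lambda Y\,\mathbf 1\{Y\ge y\}.$$
This vector is $(1,1,\rho)$-admissible. Since $\mathrm E[Z_3^2]\le y^2+2/\rho$, Lemma 2 gives $\Gamma=O(y)$.

Let arm 1 have $\mathcal N(1,1)$ rewards, and let arms 2 and 3 always pay $1/2$ and $0$. Take $T=\lfloor\Lambda^4/4\rfloor$. The expected number of rounds with $Y_t\ge y$ is at most $\Lambda^2/4$. By Markov's inequality and independence, the following event has probability at least $\bar\Phi(y+1)/2$: the first reward of arm 1 is at most $-y$, and at most $\Lambda^2/2$ rounds have $Y_t\ge y$.

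When $Y_t<y$, arm 3 can win only if its count is at most $4y^2$. On the event above, its count therefore stays at most $1+4y^2+\Lambda^2/2\le\Lambda^2$. While arm 1 has been pulled only once, its index is at most $Y_t-y$. It loses to arm 2 when $Y_t<y$, and to arm 3 when $Y_t\ge y$. So it is never pulled again, and
$$\mathrm R(T)\ge\bar\Phi(y+1)(T-1)/4.$$
Hence $\mathrm R(T)/(\Gamma\sqrt T)\ge c\,\bar\Phi(y+1)e^{\rho y^2}/y$, which tends to infinity with $y$. ∎

### A.4 Proof of Theorem 5

*Step 1: the winning index is small on every deterministic instance.* Let the rewards be deterministic, with arbitrary gaps. For $t\ge K$, define
$$\psi_t(z)=\max_i\Big(\frac{z_i}{\sqrt{T_i(t)}}-\Delta_i\Big)^+,\qquad\Psi(t)=\mathrm E\,\psi_t(\mathbf Z),$$
where $\mathbf Z$ is independent of the run. Both quantities are nonincreasing in $t$. The maximum in $\psi_{s-1}(\mathbf Z_s)$ is attained by $A_s$. We claim that
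$$\Psi(2t)\le\tfrac12\Psi(t)+\Gamma\sqrt{3/t}.\tag{6}$$

Call a round $s\in(t,2t]$ *early* if $m_s<4T_{A_s}(t)$. In a round that is not early, the winner's noise scale has at least halved since time $t$. As the gaps are nonnegative,
$$\psi_{s-1}(\mathbf Z_s)\le\tfrac12\psi_t(\mathbf Z_s).$$
In an early round, $\psi_{s-1}(\mathbf Z_s)\le Z_{s,A_s}^+/\sqrt{T_{A_s}(t)}$.

Condition on the run up to time $t$, and choose $s$ uniformly from $(t,2t]$. Return $A=A_s$ if $s$ is early, and $A=0$ otherwise. This is a selector for $\mathbf Z_s$. Arm $i$ has at most $3T_i(t)$ early rounds, so $p_i\le3T_i(t)/t$. The average contribution of early rounds is therefore at most
$$\sum_i\frac{\mathrm E[Z_{s,i}^+;A=i]}{\sqrt{T_i(t)}}\le\Gamma\sqrt{3/t}.$$
Since $\Psi(2t)\le\mathrm E\,\psi_{s-1}(\mathbf Z_s)$ and $\mathrm E\,\psi_t(\mathbf Z_s)=\Psi(t)$ for each $s\in(t,2t]$, claim (6) follows.

Put $f(t)=\sqrt t\,\Psi(t)$. Then (6) reads $f(2t)\le f(t)/\sqrt2+\sqrt6\,\Gamma$. Lemma 2 gives $f(K)\le\sqrt K\,\Gamma$, so
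$$f(2^kK)\le\big(\sqrt{K/2^k}+8.4\big)\Gamma.$$
For $T\ge2K^2$, choose $k$ with $2^kK\le T<2^{k+1}K$. Then $2^k\ge K$, and monotonicity of $\Psi$ gives
$$\sqrt T\,\Psi(T)\le\sqrt2\,f(2^kK)\le14\,\Gamma.\tag{7}$$
This bound holds whatever the gaps are.

*Step 2: choice of the gaps.* Take a selector $A$ whose terms $w_i=\mathrm E[Z_i^+;A=i]/\sqrt{p_i}$ sum to at least $2\Gamma/3$. Discard an arm with the smallest $w_i$, and all arms with $w_i=0$. The remaining set $J$ satisfies $w:=\sum_{i\in J}w_i\ge\Gamma/3$. Set
$$\Delta_i=\frac{42\,w_i}{p_i\sqrt T}\quad(i\in J),\qquad\Delta_i=0\quad(i\notin J),$$
and let arm $i$ always pay $1-\Delta_i$. Take $T\ge2K^2$ large enough that all gaps are at most 1.

Write $x_i=T_i(T)/(p_iT)$ for $i\in J$, and $\bar x=\mathrm E\sum_{i\in J}(w_i/w)x_i$. Then
$$\mathrm R(T)=42\,w\,\bar x\sqrt T.$$
Draw $(\mathbf Z,A)$ independently of the run. We always have $\psi_T\ge0$, and on $\{A=i\}$ we have $\psi_T(\mathbf Z)\ge Z_i^+/\sqrt{T_i(T)}-\Delta_i$. By Jensen's inequality,
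$$\sqrt T\,\Psi(T)\ge\mathrm E\sum_{i\in J}w_i\big(x_i^{-1/2}-42\big)\ge w\big(\bar x^{-1/2}-42\big).$$
By (7), the left side is at most $42w$. Hence $\bar x\ge84^{-2}$, and
$$\mathrm R(T)\ge w\sqrt T/168\ge\Gamma\sqrt T/504.\qquad∎$$

### A.5 Proof of Theorem 6

Let $q$ be the nonincreasing quantile function of $Z^+$, and put $F(p)=\int_0^pq(u)\,du$. For any coupling we can write $Z_i^+=q(U_i)$ with each $U_i$ uniform on $[0,1]$, enlarging the probability space if necessary.

*The shared draw is best.* Take a selector for the shared draw. Relabel the arms so that its positive probabilities are $p_1\le\dots\le p_k$, and put $s_i=p_1+\dots+p_i$. By the Hardy–Littlewood rearrangement inequality, its value is at most
$$\sum_{i\le k}\frac{F(s_i)-F(s_{i-1})}{\sqrt{p_i}}.$$
For an arbitrary coupling, define successively $E_i=\{U_i\le v_i\}\setminus\bigcup_{j<i}E_j$, choosing $v_i$ by continuity so that $\mathrm P(E_i)=p_i$. The earlier events have total probability $s_{i-1}$, so
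$$\mathrm P\big(E_i\cap\{U_i\le s_{i-1}+u\}\big)\ge u\qquad\text{for }0\le u\le p_i.$$
Thus, given $E_i$, the variable $U_i$ is stochastically smaller than a uniform variable on $[s_{i-1},s_i]$. It follows that $\mathrm E[Z_i^+;E_i]\ge F(s_i)-F(s_{i-1})$. Selecting arm $i$ on $E_i$ shows that $\Gamma(\mathbf Z)\ge\Gamma_{\rm sh}$.

*Independence is nearly worst.* This is a correlation gap argument in the spirit of [3]. For any coupling, a selector with probabilities $p_i$ has value at most $\sum_iF(p_i)/\sqrt{p_i}$.

For independent coordinates, select arm $i$ when $U_i\le p_i/2$ and $U_j>p_j/2$ for all $j\ne i$. The second condition is independent of $U_i$ and has probability $r_i\ge1/2$. Concavity gives $F(p/2)\ge F(p)/2$, so this selector has value
$$\sum_i\frac{\sqrt{r_i}\,F(p_i/2)}{\sqrt{p_i/2}}\ge\frac12\sum_i\frac{F(p_i)}{\sqrt{p_i}}.$$

*The limit.* The upper bound on $\Gamma_{\rm sh}$ is part 2 of Lemma 2 with $h_i=1$. For the converse, partition the sample space into finitely many events $D_\ell$ of positive probability according to the value of $Z$. Put
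$$c_\ell=\frac{\mathrm E[Z^+;D_\ell]}{\sqrt{\mathrm P(D_\ell)}},\qquad S=\sum_\ell c_\ell^2.$$
Reserve $n_\ell=\lfloor Kc_\ell^2/S\rfloor$ arms for $D_\ell$, and select one of them uniformly on that event (none if $n_\ell=0$). The value is $\sum_\ell c_\ell\sqrt{n_\ell}=(1+o(1))\sqrt{KS}$. Approximating $Z^+$ from below by simple functions shows that the supremum of $S$ over partitions is $\mathrm E[(Z^+)^2]$. ∎

### A.6 Proof of Theorem 8

We use the Gaussian isoperimetric inequality [6] in the following form. If $\xi$ is a standard normal vector, $f$ is $\ell$-Lipschitz and $\mathrm P(f(\xi)\le m)\ge1/2$, then $\mathrm P(f(\xi)>m+\ell s)\le\bar\Phi(s)$ for all $s\ge0$.

Let $h$ attain $\gamma=\gamma(\Sigma)$. Since $\mathrm P(Z_i\le h_i)\ge3/4$, we have $h_i>2/3$ for every $i$. So $V=\max_i|Z_i|/h_i$ is a $\frac32$-Lipschitz function of a standard normal vector. By symmetry and a union bound, $\mathrm P(V\le1)\ge1/2$. Therefore
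$$\mathrm P\big(V>1+\tfrac32s\big)\le\bar\Phi(s)\qquad(s\ge0).\tag{8}$$

*Part 1.* By (8), $\sqrt{\mathrm E[V^2]}\le3$, and Lemma 2 gives $\Gamma\le3\gamma$.

For the other direction we use an exhaustion argument of the kind due to Nikishin [18]. By continuity, we can choose $h'_1,\dots,h'_K\ge0$ in turn so that
$$h'_i=4\Gamma\sqrt{p_i},\qquad p_i=\mathrm P\big(Z_i>h'_i,\ Z_j\le h'_j\text{ for all }j<i\big).$$
Select the first arm with $Z_i>h'_i$, if there is one. Then $\Gamma\ge\sum_ih'_i\sqrt{p_i}=4\Gamma\sum_ip_i$, so $\sum_ip_i\le1/4$. Hence $\mathrm P(\mathbf Z\le h')\ge3/4$ and $\gamma\le\|h'\|_2\le2\Gamma$.

*Part 2, upper bound.* Let arm 1 be optimal. For $y\ge1$, put $B_y=\{z:z_1\ge y,\ z\le4yh\}$. Since $4y\ge1+\frac32(y+1)$, inequality (8) gives
$$\mathrm P(B_y)\ge\bar\Phi(y)-\bar\Phi(y+1)\ge c\,e^{-y^2/2}/y.$$
By Lemma 2, $\Gamma_{B_y}\le4y\gamma\sqrt{\mathrm P(B_y)}$. Thus
$$\Gamma_{B_y}/\mathrm P(B_y)\le C\gamma\,y^{3/2}e^{y^2/4}.\tag{9}$$
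Lemma 12 now applies with $a_0=\bar\Phi(1)$, $b=1$, $\rho=1/3$ and $G=C'\gamma$. For means in $[0,1]$, we have $\sum_i\Delta_i\le\sqrt{KT}\le\frac32\gamma\sqrt T$ and $\mathrm R(T)\le T$. This proves the upper bound.

*Part 2, lower bound.* For $T\ge K$, every policy has regret at least $\sqrt{(K-1)T}/27$ on some unit-variance Gaussian instance with means in $[0,1]$ [17, Theorem 15.2]. This suffices if $\gamma\le8$.

Suppose that $\gamma>8$. Let arm 1 always pay $\Delta=\min\{1,\gamma/(2\sqrt T)\}$, and let the other arms pay 0. Consider a round $t>K$ whose counts $n_i=T_i(t-1)$ satisfy $n_1\ge T/4$. Put $v_i=\sqrt{n_i}\,(\Delta+2/\sqrt{n_1})$. Then
$$\|v\|_2\le\Delta\sqrt T+4<\gamma.$$
If arm 1 wins and $Z_{t,1}\le2$, then $\mathbf Z_t\le v$. So arm 1 wins with conditional probability at most $3/4+\bar\Phi(2)<4/5$.

All other rounds together contain at most $\lceil T/4\rceil\le T/2$ pulls of arm 1. The expected number of suboptimal pulls is therefore at least $T/10$, and $\mathrm R(T)\ge\Delta T/10$.

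*Part 3.* Fix an instance with a suboptimal arm, and use the split in Lemma 12 with any $\eta\in(0,1/2)$. By (4), part (a) contributes $O(1)$. Separating the rounds with $Z_{t,i}>\sqrt{2\log T}$ shows that part (b) contains at most
$$1+\frac{2\log T}{(1-2\eta)^2\Delta_i^2}$$
expected pulls of arm $i$.

For part (c), let $3\epsilon$ be $\eta$ times the smallest positive gap. By (1), such a round has $Z_{t,g_t}<-\epsilon\sqrt{k_t}$ or $L_t<\mu_1-2\epsilon$. By (5), the expected number of rounds with $k_t\le n$ is at most $C\Gamma^2n$. So the first alternative occurs at most $C\Gamma^2\sum_nn\,\bar\Phi(\epsilon\sqrt n)<\infty$ times in expectation.

For the second alternative, put $y=\max\{1,\ \sup_n\sqrt n\,(\mu_1-\epsilon-\hat\mu_{1,n})\}$. If $L_t<\mu_1-2\epsilon$ and $\mathbf Z_t\in B_y$, then $\theta_t\ge\mu_1-\epsilon$, and so $Z_{t,A_t}\ge\epsilon\sqrt{m_t}$. By (3) and (9),
$$\mathrm E_X\,\#\{t:L_t<\mu_1-2\epsilon\}\le C\gamma^2\epsilon^{-2}\,y^3e^{y^2/2}.$$
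The right side does not depend on $T$. It has finite mean, because for $z\ge1$,
$$\mathrm P(y>z)\le\sum_{n\ge1}e^{-(z+\epsilon\sqrt n)^2/2}\le2\epsilon^{-2}e^{-z^2/2-\epsilon z}.$$
So part (c) contributes $O(1)$. Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. ∎

### A.7 Proof of Corollary 9

For exchangeable vectors, Lemma 2 places $\Gamma/\sqrt K$ between $\mathrm E[M_K^+]$ and $(\mathrm E[(M_K^+)^2])^{1/2}$. In rows 1, 3, 4 and 5, respectively, $M_K$ has the law of
$$\sqrt r\,\xi_0+\sqrt{1-r}\max_{i\in[K]}\xi_i,\qquad Z+\log K,\qquad K^{1/\alpha}Z,\qquad Z,$$
where the $\xi_i$ are independent standard normal variables. In each case both moments have the claimed order. For row 1, we use $\mathrm E\max_i\xi_i\asymp\sqrt{\log K}$, $\mathrm{Var}(M_K)\le1$ and $\mathrm E[M_K^+]\ge\mathrm E[Z_1^+]$.

For row 2, it suffices by Theorem 8 to estimate $\gamma$. An optimal $h$ is constant on groups. The choice $h_g^2=2\log(4K/k_g)$ is feasible by a union bound, which gives the upper estimate.

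Conversely, let $h$ be feasible and put $u_g=\bar\Phi(h_g)$. Independence between groups gives $\sum_gu_g\le\log(4/3)<1/e$. Since $h_g>2/3$, we have $h_g^2\ge c\log(1/u_g)$ for an absolute constant $c>0$. The log-sum inequality then gives
$$\sum_gk_gh_g^2\ge c\sum_gk_g\log\frac1{u_g}\ge c\sum_gk_g\log\frac{eK}{k_g}.\qquad∎$$
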